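# DIMENSION-FREE DISCRETIZATION OF STRONGLY CONCAVE-CONVEX SEPARABLY-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Charnes, Gribik, Kortanek and Levine reduced saddle value problems for $g(p)+p^TAq+h(q)$ to dual separably-infinite programs, and proposed to solve them by finite discretization. We determine the exponential rate at which such a discretization may have to grow when $g$ is strongly concave, $h$ is strongly convex, and both functions are kept exact.

Let $\mu$ be their common modulus. Let $\Delta$ be the difference between the two saddle values obtained by deleting all the inequalities of one player or of the other, and put $D=\Delta/(\mu\varepsilon^2)$. We seek a finite subsystem whose saddle point violates no normalized inequality by more than $\varepsilon$. If only one player is discretized, $2D$ inequalities suffice. If both are, the number required in the worst case over all dimensions and all matrices $A$ is $e^{D+o(D)}$. The lower bound applies to every choice of subsystem. Relaxing one player's right-hand sides by $\varepsilon/2$ reduces the number to at most $8D+512D^3$.

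Key Words. Saddle Values, Separably-Infinite Programming, Discretization, Core-Sets, Complementarity, Lower Bounds.

## Table of Contents

1. Introduction: Finite Discretizations of Saddle Value Problems
2. Assumptions and Definitions Underlying the Discretized Problems
3. Constructing Saddle Value Problems from Set Systems
4. The Main Discretization Theorems
5. Relation of the Theorems to the Literature
6. A Simple Example of Successive Refinement
7. Conclusions

Appendix

References

## 1. Introduction: Finite Discretizations of Saddle Value Problems

A matrix game with finitely many linear side conditions is equivalent to a dual pair of linear programs, by a 1953 theorem of Charnes [5]. Charnes, Gribik, Kortanek and Levine [6] extended this equivalence to the problem

$$\text{find}\quad \sup_{p\in P}\ \inf_{q\in Q}\ K(p,q),\qquad K(p,q)=g(p)+p^TAq+h(q),$$

in which each of $P$ and $Q$ is given by an arbitrary system of linear inequalities. The multipliers in their programs are generalized finite sequences, that is, finitely supported functions on the two index sets. Their approach to computation is to let these supports vary, so that a suitable finite subgame supplies an approximate solution.

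How large must such a subgame be? We consider the favorable case of strongly concave $g$ and strongly convex $h$, and discretize only $P$ and $Q$. The task is to

> find as few inequalities as possible such that the saddle point subject to them alone satisfies all the others to within $\varepsilon$.

For an ordinary semi-infinite program the answer is familiar. Adjoining an inequality violated by more than $\varepsilon$ moves the optimal value by more than $\mu\varepsilon^2/2$, always in the same direction. If the value is confined to an interval of length $\Delta=D\mu\varepsilon^2$, then $2D$ inequalities suffice in any dimension.

With two players the value moves down when one player receives an inequality and up when the other does. The argument then gives no bound. Indeed, adjoining most violated inequalities can take arbitrarily many rounds with $D=7$, as Section 6 shows.

We prove that a bound depending only on $D$ nevertheless exists, and that the best such bound $N(D)$ satisfies

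$$\lfloor e^{D-7}\rfloor\ \le\ N(D)\ \le\ e^{D+o(D)}\qquad (D\to\infty).$$

The upper bound involves neither the dimensions, nor $A$, nor any smoothness or Slater condition. The examples for the lower bound use this freedom: their dimensions and the norms of their matrices grow very rapidly with $D$.

## 2. Assumptions and Definitions Underlying the Discretized Problems

Norms are Euclidean and logarithms are natural. A *problem* consists of

- (i) a closed proper concave function $g$ on $\mathbb R^m$,
- (ii) a closed proper convex function $h$ on $\mathbb R^n$,
- (iii) an $m\times n$ matrix $A$,
- (iv) inequalities $d(\alpha)^Tp\le d_0(\alpha)$, $\alpha\in R$, with solution set $P$,
- (v) inequalities $e(\beta)^Tq\ge e_0(\beta)$, $\beta\in S$, with solution set $Q$.

Every problem is required to satisfy two assumptions.

**Assumption 1.** The sets $P\cap\operatorname{dom}g$ and $Q\cap\operatorname{dom}h$ are non-empty, and all $d(\alpha)$ and $e(\beta)$ have unit length.

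**Assumption 2.** For some $\mu>0$, the function $g+\frac\mu2\|\cdot\|^2$ is concave and $h-\frac\mu2\|\cdot\|^2$ is convex.

A *relaxation* of $P$ or $Q$ is a closed convex set containing it. Strategies are always taken in the domains of $g$ and $h$. For relaxations $P'$ and $Q'$, the function $K$ has exactly one saddle point on $P'\times Q'$. Existence follows from [12, Theorem 37.6], since strongly convex functions have no directions of recession. Uniqueness follows from strict concavity and convexity.

For $I\subset R$ and $J\subset S$, let $P_I$ and $Q_J$ be the solution sets of the corresponding subsystems. Let $z(I,J)\in\mathbb R^{m+n}$ be the saddle point on $P_I\times Q_J$, and let $V(I,J)$ be its value. The *spread* of the problem is the finite number

$$\Delta=V(\emptyset,S)-V(R,\emptyset).$$

**Definition.** A *discretization* is a pair $(I,J)$ of finite subsets of $R$ and $S$. Its *size* is $|I|+|J|$. It is *$\varepsilon$-feasible* if $z(I,J)$ violates none of the inequalities (iv), (v) by more than $\varepsilon$.

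For $D>0$, let $N(D)$ be the least $N\le\infty$ such that every problem with $\Delta\le D\mu\varepsilon^2$ has an $\varepsilon$-feasible discretization of size at most $N$.

Measuring $p$ and $q$ in units of $\varepsilon$ and dividing $K$ by $\mu\varepsilon^2$ reduces everything to the case

$$\mu=\varepsilon=1,$$

which we assume from now on.

**Lemma 1.** Let $P'\subset P''$ be relaxations of $P$, and let $Q'$ be a relaxation of $Q$. Let $z',z''$ be the saddle points on $P'\times Q'$ and $P''\times Q'$, with values $V',V''$. Then

$$V''-V'\ge\tfrac12\|z''-z'\|^2 .$$

Likewise, shrinking the second player's set raises the value by at least half the squared displacement of the saddle point.

*Proof.* Write $z'=(p',q')$ and $z''=(p'',q'')$. The point $p''$ maximizes the strongly concave function $K(\cdot,q'')$ on $P''$, and $q'$ minimizes the strongly convex function $K(p',\cdot)$ on $Q'$. Hence

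$$K(p'',q'')\ge K(p',q'')+\tfrac12\|p''-p'\|^2,\qquad K(p',q'')\ge K(p',q')+\tfrac12\|q''-q'\|^2 .$$

Add these inequalities. The second assertion is symmetric. ∎

In particular, the value for any pair of relaxations lies between $V(R,\emptyset)$ and $V(\emptyset,S)$.

We record the standard one-player argument in a form needed later. For $\tau\ge0$, let $P_I^\tau$ and $Q_J^\tau$ be the sets on which the inequalities of $I$ and $J$, respectively, are violated by at most $\tau$.

**Lemma 2.** Let $\theta>0$, $\tau\ge0$, and let $Q'$ be a relaxation of $Q$. There is a set $I$ with $|I|\le2\Delta/\theta^2$ such that the saddle point $(p,q)$ on $P_I^\tau\times Q'$ has $p\in P_R^{\tau+\theta}$. The same holds with the players interchanged.

*Proof.* Start from $I=\emptyset$, and adjoin an inequality violated by more than $\tau+\theta$ as long as there is one. Each step moves $p$ by more than $\theta$. By Lemma 1 it lowers the value by more than $\theta^2/2$, and the total decrease is at most $\Delta$. ∎

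Thus $2D$ inequalities of one player suffice if the other retains his whole system. This is sharp up to rounding. Take $A=0$, $g=-\frac12\|p\|^2$, $h=\frac12\|q\|^2$, $S=\emptyset$, and the inequalities $p_i\ge\rho$ for $1\le i\le m$, with $\rho$ slightly larger than $1$. Then $\Delta=m\rho^2/2$, and all $m$ inequalities are needed.

## 3. Constructing Saddle Value Problems from Set Systems

In the following games each inequality has two effects. It forbids some coordinates to its owner, and it makes one coordinate profitable for his opponent.

The ingredients are an integer $\ell\ge1$, a finite set $\Omega$ with a distinguished element $o$, a family $\mathcal Z$ of non-empty subsets of $\Omega$, and a map $s:\mathcal Z\to\Omega$. Put $\delta=|\Omega|^{-1/2}$ and

$$\varphi(\sigma)=\begin{cases}\sqrt3\,\sigma,&\sigma\le\sqrt3,\\ 3+\frac12\log(\sigma^2-2),&\sqrt3\le\sigma\le\sqrt{\ell+2},\\ 3+\frac12\log\ell,&\sigma\ge\sqrt{\ell+2}.\end{cases}$$

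On the middle interval the derivative $\sigma/(\sigma^2-2)$ decreases from $\sqrt3$. Hence $\varphi$ is concave, with slopes in $[0,\sqrt3]$.

**Game G.** The players choose $p=(x,\xi)$ and $q=(y,\eta)$ in $\mathbb R^\Omega\times\mathbb R^\Omega$. On the domain

$$x_u\ge0,\qquad 0\le\xi_u\le\delta\qquad(u\in\Omega)\tag{1}$$

define

$$g(p)=\varphi\Big(\sum_u x_u\Big)-2\sum_{u\ne o}x_u-\tfrac12\|p\|^2. \tag{2}$$

Set $h=-g$ and

$$p^TAq=\frac2\delta\sum_{u\ne o}(x_u\eta_u-\xi_uy_u).$$

Both index sets are copies of $\mathcal Z$. The first player's inequality with index $Z$ is

$$\frac{1}{\sqrt{|Z|+1}}\Big(\sum_{u\in Z}x_u+\delta-\xi_{s(Z)}\Big)\le0. \tag{3}$$

The second player's is the same inequality in $(y,\eta)$.

Assumption 2 holds with $\mu=1$. The normals in (3) have unit length, and the point $(0,\delta\mathbf 1)$ satisfies (1) and (3), so Assumption 1 holds too.

For $I,J\subset\mathcal Z$ put

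$$X=\big(\{o\}\cup s(J)\big)\setminus\bigcup_{Z\in I}Z,\qquad Y=\big(\{o\}\cup s(I)\big)\setminus\bigcup_{Z\in J}Z. \tag{4}$$

For $U\subset\Omega$, let $\mathbf 1_U$ be its indicator vector, and define

$$\omega(U)=\frac{\sqrt{\min(|U|,\ell)+2}}{|U|}\,\mathbf 1_U\quad(U\neq\emptyset),\qquad\omega(\emptyset)=0 .$$

**Lemma 3.** Game G has spread $\Delta\le7+\log\ell$. For all $I,J\subset\mathcal Z$, the saddle point $z(I,J)$ is given by

$$x^*=\omega(X),\quad \xi^*=\delta\mathbf 1_{s(I)},\quad y^*=\omega(Y),\quad \eta^*=\delta\mathbf 1_{s(J)}. \tag{5}$$

*Proof.* Against $\bar q=(0,\delta\mathbf 1)\in Q$, the payoff is

$$K(p,\bar q)=\varphi\Big(\sum_u x_u\Big)-\tfrac12\|p\|^2+\tfrac12\le\tfrac72+\tfrac12\log\ell .$$

This bounds $V(\emptyset,S)$. Since $K(q,p)=-K(p,q)$ and the two systems coincide, $V(R,\emptyset)=-V(\emptyset,S)$. The bound on $\Delta$ follows.

By the same symmetry, it suffices to show that $(x^*,\xi^*)$ is a best response to $(y^*,\eta^*)$. On the domain (1), inequality (3) holds exactly when $x$ vanishes on $Z$ and $\xi_{s(Z)}=\delta$. Up to a constant, the first player maximizes

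$$\Big[\varphi\Big(\sum_u x_u\Big)-\tfrac12\|x\|^2-2\sum_{u\notin\{o\}\cup s(J)}x_u\Big]-\Big[\tfrac12\|\xi\|^2+\frac2\delta\sum_{u\ne o}y_u^*\xi_u\Big].$$

The second bracket increases with each $\xi_u\ge0$, so $\xi^*$ is optimal.

Since the slopes of $\varphi$ are less than $2$, an optimal $x$ vanishes outside $\{o\}\cup s(J)$. The constraints then confine its support to $X$. This settles the case $X=\emptyset$.

Otherwise put $\sigma=\sqrt{\min(|X|,\ell)+2}$, which is the sum of the coordinates of $\omega(X)$. The vector $\omega(X)$ is optimal provided that $\sigma/|X|$ is a supergradient of $\varphi$ at $\sigma$. For $|X|\le\ell$ this holds because $\sigma/(\sigma^2-2)=\sigma/|X|$. For $|X|>\ell$ it holds because the superdifferential at $\sigma=\sqrt{\ell+2}$ is $[0,\sigma/\ell]$. ∎

**Remark.** The functions $g$ and $h$ can be made finite everywhere. Use formula (2) on the whole space, subtract $\Lambda$ times the sum of the violations of (1), and again put $h=-g$. There are finitely many pairs $(I,J)$. Each best response problem above has a finite concave objective and finitely many linear constraints, and therefore has Lagrange multipliers. Choose one multiplier vector for each, and let $\Lambda$ exceed all their entries. Then the points (5) remain saddle points, with the same values.

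It remains to choose a set system for which $X$ and $Y$ cannot both be emptied cheaply. The next lemma is a form of a theorem of Anbalagan, Huang, Lovett, Norin, Vetta and Wu [2]. We give a direct proof.

**Lemma 4.** For each $\ell\ge1$ there are a non-empty finite set $\Omega$ and a map $s$, from the family $\mathcal Z$ of all non-empty subsets of $\Omega$ with at most $\ell$ elements into $\Omega$, with the following property. The digraph with arcs $u\to s(Z)$, for $u\in Z\in\mathcal Z$, has no directed cycle of length at most $\ell$, loops included.

*Proof.* Take a set of $1+\ell+\dots+\ell^\ell$ colors. Let $\Omega$ consist of all lists $u=(u_0,\dots,u_\ell)$ of sets of colors such that $|u_0|=1$ and

$$|u_i|\le\ell^i,\qquad u_0\cap u_i=\emptyset\qquad(1\le i\le\ell).$$

For $Z\in\mathcal Z$ define $v=s(Z)$ by

$$v_{i+1}=\bigcup_{u\in Z}u_i\qquad(0\le i<\ell),$$

and let $v_0$ consist of a color outside $v_1\cup\dots\cup v_\ell$. Such a color exists, and $v\in\Omega$.

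An arc $u\to v$ implies $u_i\subset v_{i+1}$ for $i<\ell$. A cycle of length $j\le\ell$ through $u$ would therefore give $u_0\subset u_j$, which is impossible. ∎

## 4. The Main Discretization Theorems

**Theorem 1.** For every integer $\ell\ge1$ there is a problem with $\Delta\le7+\log\ell$ in which every $1$-feasible discretization has size at least $\ell$. Its index sets are finite, and $g$ and $h$ may be taken finite everywhere. Consequently

$$N(D)\ge\lfloor e^{D-7}\rfloor .$$

*Proof.* Form Game G from the set system of Lemma 4, with any $o\in\Omega$. Let $|I|+|J|<\ell$.

Suppose that both sets in (4) are empty. Then $o$ belongs to a member of $I$, so the set $U=s(I)\cup s(J)$ is non-empty. Moreover, every $u\in U$ belongs to some $Z\in I\cup J$, and so has an arc to $s(Z)\in U$. Following such arcs produces a cycle of length at most $|U|<\ell$, contrary to Lemma 4.

By symmetry we may therefore assume $X\ne\emptyset$. Since $|X|\le1+|J|\le\ell$, the set $X$ is itself an index in $\mathcal Z$. By Lemma 3, the point $z(I,J)$ violates inequality (3) with $Z=X$ by at least

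$$\sqrt{\frac{|X|+2}{|X|+1}}>1 .$$

The bound on $\Delta$ is in Lemma 3, and the Remark supplies finite $g$ and $h$. ∎

Theorem 1 also bounds the supports of generalized finite sequences that satisfy the complementarity conditions of [6, Corollary 1.2].

**Corollary 1.1.** In the problem of Theorem 1, let $(p,q)$ violate no inequality by more than $1$. Let $\lambda\ge0$ and $\nu\ge0$ be finitely supported functions on $R$ and $S$ such that

$$\sum_\alpha\lambda(\alpha)d(\alpha)-Aq\in\partial g(p),\qquad \sum_\beta\nu(\beta)e(\beta)-A^Tp\in\partial h(q),$$

where $\partial g$ denotes the superdifferential. Suppose that every inequality with a positive multiplier holds with equality. Then the two supports together have at least $\ell$ elements.

*Proof.* These are sufficient optimality conditions for $(p,q)=z(\operatorname{supp}\lambda,\operatorname{supp}\nu)$. ∎

We turn to the upper bound. Since the value need not be monotone along a sequence of refinements, we work with an auxiliary game in which each player selects his opponent's disadvantage: one side chooses $I$ to lower $V$, and the other chooses $J$ to raise it. For integers $a,b\ge0$ put

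$$W(a,b)=\inf_{|I|\le a}\ \sup_{|J|\le b}V(I,J).$$

**Definition.** Let $k\ge2$ and $c\ge1$ be integers, and let $\gamma>0$. The triple $(k,c,\gamma)$ is *admissible* if the following holds for every problem and all $a,b\ge0$. Whenever there is no $1$-feasible discretization with $|I|\le a+c$ and $|J|\le kb+c$, one has

$$W(a,kb+c)\ge W(a+c,b)+\gamma. \tag{6}$$

**Lemma 5.**

- (i) The triple $(2,1,\frac18)$ is admissible.
- (ii) For every $k\ge3$ there is a $c$ such that $\big(k,c,\frac12(\log k-1)\big)$ is admissible.

*Proof.* In either case, suppose that the hypothesis of the definition holds and (6) fails. Choose $w$ with

$$W(a,kb+c)-\gamma<w<W(a+c,b).$$

By the first inequality there is a set $I_0$ with $|I_0|\le a$ such that

$$V(I_0,J)\le w+\gamma\quad\text{whenever }|J|\le kb+c. \tag{7}$$

By the second,

$$\text{for each }I\text{ with }|I|\le a+c\text{ there is a }B\subset S\text{ with }|B|\le b\text{ and }V(I,B)\ge w. \tag{8}$$

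A *cut* for a point will mean an index whose inequality the point violates by more than $1$.

(i) Take $B_1$ from (8) for $I_0$, and take a cut for $z(I_0,B_1)$. If the cut is some $\beta\in S$, Lemma 1 gives $V(I_0,B_1\cup\{\beta\})>w+\frac12$, contrary to (7). So the cut is some $\alpha\in R$.

Put $I_1=I_0\cup\{\alpha\}$, take $B_2$ from (8) for $I_1$, and let $J=B_1\cup B_2$. Then

$$V(I_0,B_1)\ge w,\qquad V(I_1,J)\ge w,\qquad V(I_0,J)\le w+\tfrac18 .$$

By Lemma 1, both $z(I_0,B_1)$ and $z(I_1,J)$ are within $\frac12$ of $z(I_0,J)$. But the first violates inequality $\alpha$ by more than $1$, while the second satisfies it. This is a contradiction.

(ii) We use the positions and arrays defined in the Appendix. By Theorem A1 there is an $M$, depending only on $k$, for which no array of length $M$ exists. Let $c$ be the number of positions for this length. We construct such an array, choosing one cut for each position as we go.

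At stage $l=1,\dots,M$, the positions $(r,F)$ with $\max F<l$ have already received their cuts. Let $I_l$ consist of $I_0$ and those cuts which lie in $R$. Let $T_l$ consist of those which lie in $S$. Since $|I_l|\le a+c$, statement (8) gives $B_l$ with

$$|B_l|\le b,\qquad V(I_l,B_l)\ge w .$$

For each position $(r,F)$ with $\max F=l$, define

$$J_F=T_l\cup\bigcup_{i\in F}B_i,\qquad \zeta(r,F)=z(I_r,J_F),\qquad v(r,F)=V(I_r,J_F)-w .$$

We have $|I_r|\le a+c$ and $|J_F|\le kb+c$. Hence $\zeta(r,F)$ has a cut, and we choose one. This completes stage $l$.

Since $I_0\subset I_r\subset I_l$ and $B_l\subset J_F$, monotonicity and (7) give

$$w\le V(I_l,B_l)\le V(I_r,J_F)\le V(I_0,J_F)\le w+\gamma .$$

Thus $0\le v\le\gamma$. The sets $J_F$ increase with $F$, and the sets $I_r$ increase with $r$, so Lemma 1 gives (A1) and (A2).

Finally, let $(r',F')$ be a position with $r'>\max F$. The cut of $(r,F)$ lies in $I_{r'}$ or in $T_{r'}\subset J_{F'}$. Its inequality is therefore satisfied by every such $\zeta(r',F')$, and by their convex combinations. Its normal has unit length, so (A3) holds.

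We have constructed an array of length $M$, a contradiction. ∎

**Lemma 6.** If $(k,c,\gamma)$ is admissible and $t=\lfloor D/(2\gamma)\rfloor+1$, then

$$N(D)\le2c(t+1)k^t .$$

*Proof.* Put $b_0=tc$ and $b_{i+1}=kb_i+c$. Then $b_{i+1}+c\le k(b_i+c)$, so

$$tc+b_t\le2c(t+1)k^t .$$

Suppose that a problem with $\Delta\le D$ has no $1$-feasible discretization of size at most $tc+b_t$. For $i=0,\dots,t-1$, apply (6) with $a=(t-i-1)c$ and $b=b_i$. Adding the results gives

$$V(\emptyset,S)\ \ge\ W(0,b_t)\ \ge\ t\gamma+\inf_{|I|\le tc}\ \sup_{|J|\le tc}V(I,J). \tag{9}$$

Interchanging the players and changing the sign of $K$ produces another problem, with the same $1$-feasible discretizations. For that problem (9) reads

$$-V(R,\emptyset)\ \ge\ t\gamma-\sup_{|J|\le tc}\ \inf_{|I|\le tc}V(I,J). \tag{10}$$

Add (9) and (10). Since $\inf\sup\ge\sup\inf$, we obtain $\Delta\ge2t\gamma>D$, a contradiction. ∎

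**Theorem 2.** For every $D>0$ we have $N(D)\le(16D+8)\,16^{D}$. Moreover,

$$\lim_{D\to\infty}\frac{\log N(D)}{D}=1 .$$

*Proof.* The explicit bound follows from Lemmas 5(i) and 6, since then $t\le4D+1$. For fixed $k\ge3$, Lemmas 5(ii) and 6 give

$$\limsup_{D\to\infty}\frac{\log N(D)}{D}\le\frac{\log k}{\log k-1}.$$

Let $k\to\infty$. The matching lower limit follows from Theorem 1. ∎

The duality theory of [6] is developed without perturbing the data. For discretization, a small perturbation makes an exponential difference.

**Theorem 3.** Let $\Delta\le D$. There are sets $I,J$ with $|I|\le8D$ and $|J|\le512D^3$ such that the saddle point on $P_I\times Q_J^{1/2}$ violates none of the original inequalities by more than $1$.

*Proof.* By Lemma 2, choose $I$ with $|I|\le8D$ so that the saddle point $\hat z$ on $P_I\times Q_S^{1/2}$ violates no inequality by more than $\frac12$.

Put $\theta=1/(16D)$. By Lemma 2 for the second player, choose $J$ with $|J|\le512D^3$ so that the saddle point $\tilde z=(\tilde p,\tilde q)$ on $P_I\times Q_J^{1/2}$ has $\tilde q\in Q_S^{1/2+\theta}$.

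The function $H(q)=\sup_{p\in P_I}K(p,q)$ is convex. Hence

$$\Phi(\tau)=\min\{H(q):q\in Q_S^\tau\}$$

is convex for $\tau\ge0$. Its values are saddle values for relaxations, so they lie in an interval of length at most $D$. Therefore

$$H(\tilde q)\ge\Phi(\tfrac12+\theta)\ge\Phi(\tfrac12)-2\theta\big(\Phi(0)-\Phi(\tfrac12)\big)\ge\Phi(\tfrac12)-\tfrac18 .$$

The saddle values at $\tilde z$ and $\hat z$ are $H(\tilde q)$ and $\Phi(\frac12)$. Lemma 1 now gives $\|\tilde z-\hat z\|\le\frac12$, and the assertion follows. ∎

## 5. Relation of the Theorems to the Literature

The argument of Lemma 2 is standard. Arguments of this kind give the core-sets of Bădoiu, Har-Peled and Indyk [3], and the dimension-free Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [1] is a close relative. Oustry and Cerulli [11] obtain convergence rates for cutting planes in semi-infinite programs with a strongly convex objective. These results concern a single extremization. Theorem 2 is a counterpart for two opposed extremizations. We know of no earlier proof that $N(D)$ is finite, or that it grows faster than linearly.

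For nested Galerkin approximations of non-symmetric problems, Feischl [8] replaces the missing monotone energy by a sublinear bound on the sum of squared increments. His bound depends on the continuity and stability constants of the operator, whereas Theorem 2 uses no bound on $A$. Thilakasiri and Boob [13] treat saddle problems with semi-infinite constraints by first-order methods, whose iterates are not required to solve a finite subgame.

Zhang and Sandholm [14] prove exponential lower bounds for the double oracle algorithm, which enlarges both players' strategy sets. Their main examples have equilibria of small support which that algorithm is slow to find. The example of Section 6 is of that kind, and resembles their bigger-number game. Theorem 1 excludes every small subsystem, however it is selected.

The digraphs of Lemma 4 were obtained in [2] from a theorem of Haight [9]. They were used there to force large supports in well-supported equilibria of bimatrix games. The idea of combining domination of small sets with the absence of short cycles comes from that work. Game G makes such a digraph act in a strongly concave-convex zero-sum game, at a cost of only $\log\ell+O(1)$ in spread.

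The variance estimate in the Appendix is the inequality of Efron and Stein [7], with iterated limits in place of expectations. Passing to such limits is in the spirit of the spreading models of Brunel and Sucheston [4]. Shifting right-hand sides, as in Theorem 3, is a familiar device in semi-infinite programming. Mitsos [10], for example, tightens them to obtain feasible points.

## 6. A Simple Example of Successive Refinement

The usual refinement procedure starts from $I=J=\emptyset$. In each round it computes $z(I,J)$, and each player adjoins his most violated inequality. We show that the number of rounds needed to reach $1$-feasibility admits no bound in terms of $D$.

Let $M\ge4$, and form Game G with

$$\ell=1,\quad\Omega=\{0,\dots,M\},\quad o=0,\quad\mathcal Z=\big\{\{0\},\dots,\{M-1\}\big\},\quad s(\{u\})=u+1 .$$

By Lemma 3, $\Delta\le7$.

Suppose that $j<M$ and $I=J=\{\{u\}:u<j\}$. Then $X=Y=\{j\}$. By (5), each player's inequality with index $\{u\}$ is violated by

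$$0\quad(u<j),\qquad\frac{\sqrt3+\delta}{\sqrt2}\quad(u=j),\qquad\frac{\delta}{\sqrt2}\quad(u>j).$$

The middle quantity is the unique maximum, and it exceeds $1$. Both players therefore adjoin $\{j\}$. The procedure takes $M$ rounds and ends with all $2M$ inequalities.

Two inequalities would have sufficed. For $I=\{\{1\}\}$ and $J=\{\{3\}\}$ we have $X=\{0,4\}$ and $Y=\{0,2\}$. Every coordinate of $x^*$ and $y^*$ is then at most $\sqrt3/2$. Since $\delta\le1/\sqrt5$, every violation is at most $(\sqrt3/2+\delta)/\sqrt2<1$.

## 7. Conclusions

For strongly concave-convex problems of the form studied in [6], with $g$ and $h$ kept exact, the two constraint systems can always be discretized to $\varepsilon$-feasibility with a size depending only on $D=\Delta/(\mu\varepsilon^2)$. In the worst case over all dimensions and couplings, the size is about $2D$ for one system and $e^{D+o(D)}$ for both. The exponential cost is tied to keeping the right-hand sides unchanged, since a shift of $\varepsilon/2$ for one player reduces it to a polynomial.

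The upper bounds of Theorem 2 are existence statements, and the term $o(D)$ comes from a compactness argument which we have not made quantitative. We have not determined the best size when the dimension or the norm of $A$ is also restricted.

## Appendix

This appendix proves the geometric statement used in Lemma 5(ii). Fix $k\ge3$, and put $\gamma=\frac12(\log k-1)$.

Let $M$ be a positive integer or $\infty$. A *position* is a pair $(r,F)$, where $F$ is a set of positive integers not exceeding $M$, with $1\le|F|\le k$, and $r$ is an integer with $1\le r\le\min F$.

An *array of length $M$* assigns to each position a vector $\zeta(r,F)$ in a real Hilbert space and a number $v(r,F)\in[0,\gamma]$, subject to three conditions.

**(A1)** If $\emptyset\ne F'\subset F$, then
$$\|\zeta(r,F)-\zeta(r,F')\|^2\le2\big(v(r,F)-v(r,F')\big).$$

**(A2)** If $r\le r'\le\min F$, then
$$\|\zeta(r,F)-\zeta(r',F)\|^2\le2\big(v(r,F)-v(r',F)\big).$$

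**(A3)** The vector $\zeta(r,F)$ is at distance at least $1$ from every convex combination of vectors $\zeta(r',F')$ with $r'>\max F$.

**Theorem A1.** For some finite $M$, depending only on $k$, there is no array of length $M$.

*Proof.* Suppose that arrays of every finite length exist.

*Step 1. An infinite array.* For $l\in F$, consecutive vectors in the list

$$\zeta(r,F),\quad\zeta(1,F),\quad\zeta(1,\{l\}),\quad\zeta(1,\{1,l\}),\quad\zeta(1,\{1\})$$

are at distance at most $\sqrt{2\gamma}$, by (A1) and (A2). After translating each array so that $\zeta(1,\{1\})=0$, all vectors have norm at most $4\sqrt{2\gamma}$.

By a diagonal argument, all the numbers $v(r,F)$ and all inner products converge along a subsequence of lengths. The limiting inner products form a positive semidefinite kernel, so they are realized by vectors in a Hilbert space. Each instance of (A1)–(A3) is a non-strict inequality involving finitely many of these numbers, and therefore passes to the limit. We obtain a bounded array of infinite length.

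*Step 2. Iterated limits.* Fix a free ultrafilter on the positive integers. Limits in the variables $l,l_1,l_2,\dots$ are taken along it, in the weak topology for vectors. For a bounded function $f$ of $F=\{l_1<\dots<l_j\}$, defined for all sufficiently large $l_1$, put

$$E_jf=\lim_{l_1}\cdots\lim_{l_j}f(F).$$

The operation $E_j$ is linear and preserves inequalities between scalar functions. For vector functions, $E_jf$ lies in the closed convex hull of the values of $f$, and $\|E_jf\|^2\le E_j\|f\|^2$. We shall also use the identity

$$\lim_l\|u_l-a\|^2=\lim_l\|u_l-u\|^2+\|u-a\|^2, \tag{11}$$

valid for any fixed $a$ and any bounded sequence $u_l$ with weak limit $u$.

For $1\le j\le k$ define

$$m_j(r)=E_j\,\zeta(r,\cdot),\qquad v_j(r)=E_j\,v(r,\cdot).$$

For $r\le r'$, condition (A2) gives

$$\|m_j(r)-m_j(r')\|^2\le2\big(v_j(r)-v_j(r')\big).$$

Hence, as $r\to\infty$, the numbers $v_j(r)$ decrease to some $v_j\in[0,\gamma]$, and the vectors $m_j(r)$ converge in norm to some $m_j$.

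By (A3), $\|\zeta(r,F)-m_j(r')\|\ge1$ whenever $r'>\max F$. Letting $r'\to\infty$, we find

$$\|\zeta(r,F)-m_j\|\ge1\quad\text{for every position }(r,F). \tag{12}$$

*Step 3. A variance estimate.* Fix $r$ and $2\le j\le k$. For $0\le i\le j$ let

$$f_i(l_1,\dots,l_i)=\lim_{l_{i+1}}\cdots\lim_{l_j}\zeta(r,F).$$

Thus $f_j=\zeta(r,F)$, $f_0=m_j(r)$, and $\lim_{l_i}f_i=f_{i-1}$. Applying (11) in each variable, with $a=f_0$, gives

$$E_j\|\zeta(r,F)-m_j(r)\|^2=\sum_{i=1}^jE_j\|f_i-f_{i-1}\|^2. \tag{13}$$

For $1\le i\le j$, the vector

$$a_i=\lim_{l_{i+1}}\cdots\lim_{l_j}\zeta(r,F\setminus\{l_i\})$$

depends only on $l_1,\dots,l_{i-1}$. Use in turn identity (11) in the variable $l_i$, weak lower semicontinuity of the squared norm, and (A1). The result is

$$\begin{aligned}E_j\|f_i-f_{i-1}\|^2&\le E_j\|f_i-a_i\|^2\\&\le E_j\|\zeta(r,F)-\zeta(r,F\setminus\{l_i\})\|^2\\&\le2\big(v_j(r)-v_{j-1}(r)\big).\end{aligned}\tag{14}$$

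In the last line, $E_j\,v(r,F\setminus\{l_i\})=v_{j-1}(r)$ because the limit in the absent variable has no effect. No limits have been interchanged.

*Step 4. Conclusion.* By (11)–(14),

$$\begin{aligned}1\le E_j\|\zeta(r,F)-m_j\|^2&=E_j\|\zeta(r,F)-m_j(r)\|^2+\|m_j(r)-m_j\|^2\\&\le2j\big(v_j(r)-v_{j-1}(r)\big)+\|m_j(r)-m_j\|^2 .\end{aligned}$$

Letting $r\to\infty$ gives $v_j-v_{j-1}\ge1/(2j)$. Therefore

$$\gamma\ge v_k-v_1\ge\frac12\sum_{j=2}^k\frac1j>\frac12(\log k-1)=\gamma,$$

a contradiction. ∎
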